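# Second-order convergence without geometry steps for quadratic interpolation methods with randomized inexact steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Derivative-free trust-region methods usually spend some function evaluations on the geometry of their interpolation set. Scheinberg and Toint confined these evaluations to a criticality test and argued that they cannot be removed. We show that they can, if the trust-region subproblem is solved inexactly and at random. The objective has $n\ge2$ variables, is bounded below, and has a bounded and Lipschitz continuous Hessian. Our method evaluates it once per iteration, at an approximate minimizer of the quadratic interpolant, and discards the oldest point. It never examines the geometry, and the model Hessians are not assumed bounded. With exact function values, a subsequence of its iterates approaches second-order criticality with probability one. The expected number of evaluations needed to reach gradient and curvature tolerances $\epsilon_g$ and $\epsilon_H$ is $O(\max[\epsilon_g^{-2},\epsilon_H^{-3}]^{1+\alpha})$ for every $\alpha>0$, with constants at least exponential in $n$. A variant which selects the discarded point by Lagrange polynomials, and whose parameters depend on the tolerances and smoothness constants, has $\alpha=0$ and polynomial constants. For noise of size $\epsilon_f$, this variant needs an absolute subproblem tolerance of only $O(n^4\epsilon_f)$, while tolerances of at most $\epsilon_f/4$ are shown to be insufficient.

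**Keywords:** derivative-free optimization, self-correcting geometry, second-order criticality, evaluation complexity.

## 1 Introduction

Model-based methods for derivative-free optimization interpolate the objective function at previously evaluated points and minimize the interpolant in a trust region (see Conn, Scheinberg and Vicente, 2009*b*). The interpolant is reliable only if these points are well poised. Convergent methods therefore also evaluate the objective at points chosen for their position rather than for their predicted value.

Fasano, Morales and Nocedal (2009) found that a method using quadratic models and no such "geometry steps" works well in practice. Scheinberg and Toint (2009) responded with examples of failure, and concluded that geometry cannot be ignored altogether. They also identified a self-correction mechanism: under suitable conditions, an unsuccessful trial point improves the interpolation set if Lagrange polynomials are used to select the point it replaces. Their algorithm still rebuilds a well-poised set whenever the model gradient is small. Its convergence theory is of first order, gives no rate, and assumes uniformly bounded model Hessians. For quadratic interpolants, this last hypothesis is itself an implicit condition on the geometry. They list second-order convergence, unbounded model Hessians and noise as directions for further work.

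Several other lines of research are relevant.

- Marazzi and Nocedal (2002) avoid separate geometry steps by adding a geometric constraint to the subproblem.
- Conn, Scheinberg and Vicente (2009*a*) obtain second-order convergence using model-improvement steps.
- Bandeira, Scheinberg and Vicente (2014) replace these steps by the assumption that each model is accurate in the trust region with a given probability, conditionally on the past.
- Menickelly (2023) and Cartis and Roberts (2024) construct well-poised sets in random subspaces only.
- Chaudhry and Scheinberg (2025) and Chaudhry, Scheinberg and Sun (2026) prove first-order complexity bounds for methods without a criticality step. These methods take geometry steps, and their model Hessians are assumed bounded.

This paper asks whether a method using fully determined quadratic interpolants can reach second-order critical points when *every* evaluation after initialization is made at an approximate minimizer of its model. The answer depends on how accurately the model is minimized. We assume throughout that $n\ge2$ and that the objective is bounded below, with a bounded and Lipschitz continuous Hessian.

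We first show that too much accuracy is fatal, whatever the rules for the radius and the interpolation set (Theorem 3.1). We then consider steps which mix the model minimizer with an arbitrarily small multiple of a random vector, shaped by the model Hessian so that the model value changes little. Our main result is that geometry can then be ignored entirely: it is enough to discard the oldest point. Almost sure second-order convergence follows, with complexity exponents arbitrarily close to those of trust-region methods using exact derivatives (Theorem 5.8 and Corollary 5.9). Lagrange polynomials remain useful, since they reduce our constants from exponential to polynomial in $n$ (Theorem 5.10).

The main result does not follow from the good conditioning of random points in a ball. Our points are drawn from an ellipsoid defined by the current model. A degenerate interpolation set may give this model a huge spurious curvature, which flattens the ellipsoid in exactly the directions that need to be sampled. We have to prove that this feedback corrects itself.

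Section 2 collects the necessary background and Section 3 gives the negative result. The algorithm is stated in Section 4 and analyzed in Section 5. Section 6 discusses the scope of the results.

## 2 Quadratic models and criticality

We consider the problem

$$\min_{x\in\mathbb R^n} f(x),\qquad n\ge2,$$

under the following assumptions.

**A1:** $f$ is twice continuously differentiable, $\|\nabla^2f(x)\|\le L$ for all $x$, and $\nabla^2f$ is Lipschitz continuous with constant $M>0$.

**A2:** $f(x)\ge f_{\rm low}$ for all $x$.

**A3:** the computed values are those of a Borel function $\tilde f$ with $|\tilde f(x)-f(x)|\le\epsilon_f$ for all $x$.

Exact evaluation corresponds to $\epsilon_f=0$. We write $\mathcal B(x,\Delta)$ for the closed Euclidean ball and $T_x$ for the second-order Taylor polynomial of $f$ at $x$. Thus

$$|\tilde f(y)-T_x(y)|\le\tfrac16M\|y-x\|^3+\epsilon_f.\tag{2.1}$$

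### 2.1 Interpolation and polynomial inequalities

Let $p+1=\frac12(n+1)(n+2)$, and note that $p\ge n+3$. "Quadratic" will mean "of degree at most two". A set $\mathcal Y$ of $p+1$ points is *poised* if no nonzero quadratic vanishes on it. Each $y\in\mathcal Y$ then has a Lagrange polynomial $\ell_y$, equal to one at $y$ and zero at the other points, and $P=\sum_{y\in\mathcal Y}P(y)\ell_y$ for every quadratic $P$.

Replacing $y$ by $z$ multiplies the absolute value of the determinant of the interpolation matrix by $|\ell_y(z)|$. Similarly, replacing a vertex of a simplex by $z$ multiplies its volume by $|\lambda(z)|$, where $\lambda$ is the barycentric coordinate of that vertex.

We use two classical inequalities. Chebyshev's inequality, applied on lines through $c$, shows that if $\mathcal E$ is an ellipsoid centered at the origin and $P$ is quadratic, then

$$\max_{c+t\mathcal E}|P|\le2t^2\max_{c+\mathcal E}|P|\qquad(t\ge1).\tag{2.2}$$

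Brudnyi and Ganzburg (1973) proved that if $\mathcal K\subset\mathbb R^n$ is a convex body, $\mathcal G\subset\mathcal K$ has positive measure and $P$ has degree at most $d$, then $\sup_{\mathcal K}|P|\le(4n\,{\rm vol}\,\mathcal K/{\rm vol}\,\mathcal G)^d\sup_{\mathcal G}|P|$. Hence, if $P$ is a nonzero quadratic and $y$ is uniformly distributed in $\mathcal K$,

$$\mathbb P\Big[\,|P(y)|\le t\max_{\mathcal K}|P|\,\Big]\le4n\sqrt t\qquad(t>0).\tag{2.3}$$

### 2.2 A measure of criticality

Following Cartis, Gould and Toint (2022), we measure criticality by

$$\phi(x,\Delta)=f(x)-\min_{y\in\mathcal B(x,\Delta)}T_x(y).$$

**Lemma 2.1** *Suppose that A1 holds and $\phi(x,\Delta)\le2\delta$. Then*

$$\|\nabla f(x)\|\le\max\Big[\frac{4\delta}{\Delta},\,2\sqrt{L\delta}\Big],\qquad\lambda_{\min}(\nabla^2f(x))\ge-\frac{4\delta}{\Delta^2}.$$

*Moreover, some $z\in\mathcal B(x,\Delta)$ satisfies*

$$\|\nabla f(z)\|\le\frac{4\delta}{\Delta}+\tfrac12M\Delta^2,\qquad\lambda_{\min}(\nabla^2f(z))\ge-\frac{4\delta}{\Delta^2}-M\Delta.$$

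**Proof.** A steepest descent step gives $\phi\ge\frac12\|\nabla f(x)\|\min[\|\nabla f(x)\|/L,\Delta]$, and a step along an eigenvector gives $\phi\ge-\frac12\lambda_{\min}(\nabla^2f(x))\Delta^2$. This proves the first two bounds.

Let $z=x+s$ minimize $T_x$ in the ball, with multiplier $\sigma\ge0$. Then $\nabla T_x(z)=-\sigma s$, the matrix $\nabla^2f(x)+\sigma I$ is positive semidefinite, and $\phi=\frac12s^T(\nabla^2f(x)+\sigma I)s+\frac12\sigma\Delta^2$. Hence $\|\nabla T_x(z)\|\le\sigma\Delta\le4\delta/\Delta$, and the last two bounds follow from A1. □

## 3 Why some inexactness is necessary

Let $\tau\ge0$. We call a method *$\tau$-greedy* if, after evaluating an initial poised set $\mathcal Y_0\ni x_0$, it does the following at each iteration.

1. It forms the quadratic $m_k$ interpolating $\tilde f$ on some poised set of evaluated points.
2. It selects a radius $\Delta_k$ and an evaluated point $x_k$ with $\tilde f(x_k)\le\tilde f(x_0)$.
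3. It evaluates $\tilde f$ at a point $y\in\mathcal B(x_k,\Delta_k)$ such that $m_k(y)\le m_k(x_k)+\tau$.

All choices may be random and may depend on the whole history. A method whose steps all achieve a fraction of the Cauchy decrease of such a model is $0$-greedy.

**Theorem 3.1** *Let $4\tau\le\epsilon_f$, and let $\mathcal Y_0$ be any poised set consisting of $x_0=0$ and points of norm at least one. There are functions $f$ and $\tilde f$ satisfying A1–A3, with $L$, $M$ and $f_{\rm low}$ independent of $\tau$ and $\epsilon_f$, for which every $\tau$-greedy method has $x_k=0$ for all $k$, although $\nabla f(0)\ne0$ and $\nabla^2f(0)=-2I$. If $\tau=0$, one may take $\|\nabla f(0)\|=1$.*

**Proof.** Choose $a\in\mathbb R^n$ with $0<\|a\|\le1$ and $\|a\|\sqrt\tau\le\epsilon_f/2$, and define

$$f(x)=\|x\|^2+(a^Tx-2\|x\|^2)\max[0,1-\|x\|^2]^3.$$

Then A1 and A2 hold uniformly in $a$, $\nabla f(0)=a$ and $\nabla^2f(0)=-2I$. Let $\tilde f(x)=\|x\|^2$ if $\|x\|^2\le\tau$, and $\tilde f(x)=f(x)$ otherwise. The error is at most $\|a\|\sqrt\tau+2\tau\le\epsilon_f$.

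Suppose that all values computed so far agree with $\|x\|^2$, as they do on $\mathcal Y_0$. Then $m_k(x)=\|x\|^2$ and $x_k=0$. The next point satisfies $\|y\|^2\le\tau$, so its value agrees too. The result follows by induction. □

Thus a method that evaluates only at approximate minimizers of fully determined quadratic interpolants needs an absolute tolerance in its subproblem. This tolerance cannot be much smaller than the noise.

## 4 The new algorithm

The algorithm operates at levels $i=0,1,\dots$. Level $i$ has a radius, a required decrease and a number of allowed failures, given by

$$r_i=2^{-i},\qquad d_i=2^{\sqrt i-3i},\qquad N_i=3p(i+1).$$

Thus $d_i$ is slightly larger than $r_i^3$, the order of the truncation error in (2.1). The sequences $d_i$, $d_i/r_i$ and $d_i/r_i^2$ are nonincreasing and tend to zero.

---

**Algorithm 1: A method that ignores geometry**

**Step 0: Initialization.** Choose $\kappa\in(0,\frac1{100}]$ and a maximal level $i_{\max}\le\infty$. A poised set $\mathcal Y_0=\{y_{-p},\dots,y_0\}\subset\mathcal B(x_0,1)$ is given, numbered so that $y_0=x_0$ and $y_{-n},\dots,y_0$ are affinely independent. Set the level $i$, the counter $c$ and the index $k$ to zero.

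**Step 1: Minimize the model.** Set $\Delta_k=r_i$ and $\delta_k=d_i$. Let $m_k$ be the quadratic interpolating $\tilde f$ on $\mathcal Y_k$, let $H_k$ be its Hessian, and let $x_k+s_k$ minimize it in $\mathcal B(x_k,\Delta_k)$. Define

$$\pi_k=m_k(x_k)-m_k(x_k+s_k),\qquad h_k=\max_{y\in\mathcal Y_k}\tilde f(y)-\tilde f(x_k),\qquad R_k=\pi_k+h_k+\delta_k.$$

**Step 2: Compute the trial point.** Draw $u_k$ uniformly from $\mathcal E_k=\{s:\|s\|_k\le1\}$, where

$$\|s\|_k^2=\frac{s^TH_ks}{R_k}+\frac{3\|s\|^2}{\Delta_k^2}.\tag{4.1}$$

Evaluate $\tilde f$ at $y_{k+1}=x_k+(1-\kappa)s_k+\kappa u_k$.

**Step 3: Update the iterate and the level.**

- **3a: Success.** If $\tilde f(y_{k+1})\le\tilde f(x_k)-\delta_k$, set $x_{k+1}=y_{k+1}$, replace $i$ by $\max[i-1,0]$ and set $c=0$.
- **3b: Failure.** Otherwise set $x_{k+1}=x_k$ and increment $c$. If now $c=N_i$, replace $i$ by $\min[i+1,i_{\max}]$ and set $c=0$.

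**Step 4: Update the interpolation set.** Obtain $\mathcal Y_{k+1}$ from $\mathcal Y_k\cup\{y_{k+1}\}$ by deleting the oldest point other than $x_{k+1}$. Increment $k$ and go to Step 1.

---

Ties in the choice of $s_k$ are broken by any measurable rule. Adding the inequalities $m_k(x_k\pm s)\ge m_k(x_k)-\pi_k$ for $\|s\|=\Delta_k$ gives

$$s^TH_ks\ge-2R_k\|s\|^2/\Delta_k^2\quad\text{for all }s.\tag{4.2}$$

Hence $\|s\|_k\ge\|s\|/\Delta_k$. So $\mathcal E_k$ is an ellipsoid, and $y_{k+1}$ lies in the trust region.

Lemma 5.1 below shows that $y_{k+1}$ solves the subproblem to within $9\kappa R_k$. This is an arbitrarily small fraction of the sum of the predicted decrease, the excess of the interpolated values over the current one, and $\delta_k$. The algorithm uses neither $L$ nor $M$.

A *stage* is the sequence of iterations between two consecutive resets of $c$. The iterate and the level are constant in a stage. A stage at level $i$ ends with a success or after $N_i$ failures. We set $\beta=p+2$ and denote by $V_k$ the volume of the simplex with vertices $y_{k-n},\dots,y_k$.

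**Lemma 4.1** *With probability one, for all $k$, the set $\mathcal Y_k$ is poised, $0<V_k\le(2\beta)^n$, $\mathcal Y_k\subset\mathcal B(x_k,\beta\Delta_k)$, and*

$$\{x_k\}\cup\{y_{k-p+1},\dots,y_k\}\subset\mathcal Y_k\subset\{x_k\}\cup\{y_{k-p},\dots,y_k\}.\tag{4.3}$$

**Proof.** Given the past, $y_{k+1}$ has a density, so it almost surely avoids the zero set of any given nonzero polynomial. This preserves poisedness and the positivity of $V_k$. The inclusions (4.3) follow from Step 4 by induction.

Let $j\le k$ be the last index with $\Delta_j<\Delta_{j-1}$, or $j=0$ if there is none. A reduction of the radius follows at least $3p$ failures at the same level, so $\mathcal Y_j\subset\mathcal B(x_j,2\Delta_j)$ in both cases. The radii of iterations $j,\dots,k$ are at most $\Delta_k$.

Now take $y_t\in\mathcal Y_k$ with $t\ge k-p$. If $t\le j$, then $y_t\in\mathcal Y_j$ and $k-j\le p$, so $\|y_t-x_k\|\le(2+p)\Delta_k$. If $t>j$, then $\|y_t-x_{t-1}\|\le\Delta_k$ and $\|x_{t-1}-x_k\|\le(p+1)\Delta_k$. Thus $\mathcal Y_k\subset\mathcal B(x_k,\beta\Delta_k)$. The upper bound on $V_k$ follows because $\Delta_k\le1$. □

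## 5 Global convergence

We assume A1–A3 from now on. We write $\mathbb P_k$ and $\mathbb E_k$ for probability and expectation conditional on $u_0,\dots,u_{k-1}$. We also define

$$\phi_k=\phi(x_k,\Delta_k),\qquad|P|_k=\max_{x_k+\mathcal E_k}|P|,\qquad\theta=\frac{\kappa}{110},\qquad\kappa_{\rm a}=\frac{34n}{\kappa}.$$

### 5.1 Properties of the trial point

The first three lemmas hold for any quadratic $m_k$ and any number $h_k\ge0$ in the definition of $R_k$.

**Lemma 5.1** *We have $s_k\in5\mathcal E_k$, $y_{k+1}\in x_k+5\mathcal E_k$ and*

$$m_k(y_{k+1})\le m_k(x_k+s_k)+9\kappa R_k.\tag{5.1}$$

*If $P$ is a nonzero quadratic determined before $u_k$ is drawn, then*

$$\mathbb P_k\big[\,|P(y_{k+1})|\le t|P|_k\,\big]\le\kappa_{\rm a}\sqrt t\qquad(t>0).\tag{5.2}$$

**Proof.** Let $g_k=\nabla m_k(x_k)$ and

$$\mu(s)=\frac{m_k(x_k+s)-m_k(x_k)}{R_k}=\frac{g_k^Ts}{R_k}+\frac12\|s\|_k^2-\frac{3\|s\|^2}{2\Delta_k^2}.$$

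If $\|s\|_k=1$, then $\|s\|\le\Delta_k$ and so $\mu(\pm s)\ge-1$. It follows that $|g_k^Ts|\le\frac32R_k\|s\|_k$ for all $s$. Therefore $\mu\le2$ on $\mathcal E_k$, and

$$\mu(s)\ge\frac12\|s\|_k^2-\frac32\|s\|_k-\frac{3\|s\|^2}{2\Delta_k^2}.\tag{5.3}$$

Since $\mu(s_k)\le0$, we obtain $\|s_k\|_k\le5$, which gives both inclusions.

The function $\mu(s)+3\|s\|^2/(2\Delta_k^2)$ is convex, so

$$\mu\big((1-\kappa)s_k+\kappa u_k\big)\le(1-\kappa)\mu(s_k)+\kappa\mu(u_k)+\frac{3\kappa\|s_k-u_k\|^2}{2\Delta_k^2}\le\mu(s_k)+3\kappa+6\kappa.$$

This is (5.1). Finally, $y_{k+1}$ is uniform in $\mathcal K=z+\kappa\mathcal E_k$, where $z=x_k+(1-\kappa)s_k$, and $x_k+\mathcal E_k\subset z+6\mathcal E_k$. By (2.2), $|P|_k\le72\kappa^{-2}\max_{\mathcal K}|P|$, and (2.3) gives (5.2). □

The ellipsoid may be much smaller than the trust region. Accuracy on the ellipsoid is nevertheless enough to determine the decrease available in the whole region.

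**Lemma 5.2** *Let $Q$ be a quadratic with $|Q-m_k|_k\le\xi\le R_k/100$. Then*

$$|s^T(\nabla^2Q-H_k)s|\le4\xi\|s\|_k^2\quad\text{for all }s,$$

*and $Q(x_k)-\min_{\mathcal B(x_k,\Delta_k)}Q$ differs from $\pi_k$ by at most $55\xi$.*

**Proof.** Write $D=Q-m_k$ and $D(x_k+s)=D(x_k)+b^Ts+\frac12s^TGs$. Comparing the values at $x_k$ and $x_k\pm s$ for $\|s\|_k=1$ gives $|b^Ts|\le\xi\|s\|_k$ and $|s^TGs|\le4\xi\|s\|_k^2$. Hence

$$|D(x_k+s)-D(x_k)|\le\xi\big(\|s\|_k+2\|s\|_k^2\big).\tag{5.4}$$

Let $x_k+s$ minimize $Q$ in the trust region and set $t=\|s\|_k$. Since $Q(x_k+s)\le Q(x_k)$, (5.3) and (5.4) give $\frac12t^2-\frac32t-\frac32\le(t+2t^2)/100$, and so $t\le5$. The minimizers of $Q$ and $m_k$ thus both lie in $x_k+5\mathcal E_k$, where the right-hand side of (5.4) is at most $55\xi$. □

We call iteration $k$ *accurate* if $|T_{x_k}-m_k|_k\le\theta\delta_k$ and $|\tilde f-T_{x_k}|\le\theta\delta_k$ on $\mathcal B(x_k,\Delta_k)$.

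**Lemma 5.3** *If iteration $k$ is accurate and $\phi_k>2\delta_k$, then*

$$\tilde f(y_{k+1})-\tilde f(x_k)\le-\tfrac45\phi_k+\tfrac1{10}h_k.\tag{5.5}$$

*In particular, the iteration is successful if $h_k\le3\phi_k$.*

**Proof.** Lemma 5.2 gives $|\pi_k-\phi_k|\le55\theta\delta_k$. The error $|\tilde f-m_k|$ is at most $2\theta\delta_k$ at $x_k$. By Lemma 5.1 and (2.2), it is at most $51\theta\delta_k$ at $y_{k+1}$. With (5.1), we obtain

$$\tilde f(y_{k+1})-\tilde f(x_k)\le-\phi_k+9\kappa R_k+108\theta\delta_k\le-\phi_k+10\kappa R_k.$$

Now $R_k\le\phi_k+h_k+2\delta_k\le2\phi_k+h_k$ and $\kappa\le\frac1{100}$, which gives (5.5). If $h_k\le3\phi_k$, its right-hand side is at most $-\frac12\phi_k<-\delta_k$. □

### 5.2 The self-correction mechanism

We now use the definition of $h_k$ in Algorithm 1. For $y\in\mathcal Y_k$ we have $\mu(y-x_k)\le h_k/R_k\le1$ and $\|y-x_k\|\le\beta\Delta_k$. By (5.3), $\|y-x_k\|_k\le3+\sqrt{3\beta^2+2}\le3\beta$. Together with Lemma 5.1 and (2.2), this shows that

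$$\mathcal Y_k\cup\{y_{k+1}\}\subset x_k+3\beta\mathcal E_k,\qquad|P(y)|\le18\beta^2|P|_k\quad\text{for }y\in\mathcal Y_k\cup\{y_{k+1}\},\tag{5.6}$$

for every quadratic $P$. However wrong the model is, its ellipsoid cannot be much thinner than the set on which it interpolates.

The *test polynomials* of iteration $k$ are the Lagrange polynomials of $\mathcal Y_k$ and the barycentric coordinates of all nondegenerate simplices with vertices in $\mathcal Y_k$. They occur only in the analysis. For $\omega\in(0,1]$, we call iteration $k$ *$\omega$-regular* if

$$|P(y_{k+1})|\ge18\beta^2\omega\,|P|_k\quad\text{for every test polynomial }P.$$

By (5.2) and a union bound, there is a constant $\kappa_{\rm r}\ge1$, depending only on $n$ and $\kappa$, such that

$$\mathbb P_k[\text{iteration }k\text{ is not }\omega\text{-regular}]\le\kappa_{\rm r}\sqrt\omega.\tag{5.7}$$

Given $\Gamma\ge2$, we call iteration $k$ a *jump* if it belongs to the same stage as iteration $k-1$ and $\mathcal E_k\not\subset\Gamma\mathcal E_{k-1}$. The next lemma shows that the volume $V_k$ is lost only at a limited rate, while a jump produces a gain proportional to $\Gamma$.

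**Lemma 5.4**

*(i) If iteration $k$ is $\omega$-regular, then $V_{k+1}\ge\omega V_k$.*

*(ii) For every $k$, $\mathbb E_k\big[\max[0,\log(V_k/V_{k+1})]\big]\le2\log\kappa_{\rm r}+2$.*

*(iii) If iteration $k$ is a jump and iterations $k,\dots,k+n$ are $\omega$-regular, then $V_{k+n+1}\ge\Gamma\omega^{n+1}V_k$.*

**Proof.** Consider a nondegenerate simplex with vertices in $\mathcal Y_k$. Each of its barycentric coordinates $\lambda$ equals one at a point of $\mathcal Y_k$, so $18\beta^2|\lambda|_k\ge1$ by (5.6). At an $\omega$-regular iteration, replacing any vertex by $y_{k+1}$ therefore multiplies the volume by at least $\omega$. This proves (i).

By (i) and (5.7), $\mathbb P_k[\log(V_k/V_{k+1})>t]\le\min[1,\kappa_{\rm r}e^{-t/2}]$. Integrating over $t\ge0$ gives (ii).

For (iii), write $x=x_k=x_{k-1}$. Since $k$ is a jump, there is an affine function $l$ with $l(x)=0$, $|l|_{k-1}=1$ and $|l|_k>\Gamma$. By (5.6) at iteration $k-1$, we have $|l|\le3\beta$ at $y_{k-n},\dots,y_k$. Expanding $l$ in the barycentric coordinates of these points shows that one of them, $\lambda$ say, satisfies

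$$|\lambda|_k\ge\frac{\Gamma}{3\beta(n+1)}\ge\frac{\Gamma}{18\beta^2}.$$

Replacing its vertex by $y_{k+1}$ gives a simplex of volume at least $\Gamma\omega V_k$.

For $j=1,\dots,n$, now replace the oldest remaining vertex by $y_{k+j+1}$. Just before this replacement, all vertices have indices between $k-n+j-1$ and $k+j$. They belong to $\mathcal Y_{k+j}$ by (4.3), because $p\ge n+2$. Each replacement thus multiplies the volume by at least $\omega$. The final simplex has vertices $y_{k+1},\dots,y_{k+n+1}$. □

Without jumps, the interpolation set becomes well poised in the ellipsoid.

**Lemma 5.5** *Let $\Gamma\ge3/\omega$. Suppose that iterations $k-p,\dots,k$ belong to one stage, that iterations $k-p,\dots,k-1$ are $\omega$-regular, and that none of $k-p+1,\dots,k-1$ is a jump. Then, for every quadratic $P$,*

$$|P|_{k-1}\le\Gamma^{3p^2}\max_{\mathcal Y_k}|P|.$$

**Proof.** Let $x$ be the iterate of the stage, so that $\mathcal Y_k=\{x,y_{k-p+1},\dots,y_k\}$. For $j=k-p,\dots,k-1$, let $q_j$ be the Lagrange polynomial in $\mathcal Y_j$ of the point deleted at iteration $j$, scaled so that $|q_j|_{k-1}=1$. It vanishes at $x$ and at $y_{k-p+1},\dots,y_j$, since these points belong to $\mathcal Y_j$ and are not deleted.

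We have $\mathcal E_{k-1}\subset\Gamma^p\mathcal E_j$, so $|q_j|_j\ge\frac12\Gamma^{-2p}$ by (2.2). Regularity and (5.6) then give

$$|q_j(y_{j+1})|\ge9\beta^2\omega\Gamma^{-2p},\qquad\max_{\mathcal Y_k}|q_j|\le18\beta^2.$$

The values of $1,q_{k-p},\dots,q_{k-1}$ on $\mathcal Y_k$ thus form a nonsingular triangular matrix, and we may write $P=P(x)+\sum_jc_jq_j$.

Assume that $\max_{\mathcal Y_k}|P|\le1$ and set $\sigma_j=1+\sum_{t<j}|c_t|$. Evaluating at $y_{j+1}$ yields

$$9\beta^2\omega\Gamma^{-2p}|c_j|\le2+18\beta^2(\sigma_j-1)\le18\beta^2\sigma_j.$$

Hence $\sigma_{j+1}\le3\omega^{-1}\Gamma^{2p}\sigma_j\le\Gamma^{2p+1}\sigma_j$, and $|P|_{k-1}\le\sigma_k\le\Gamma^{p(2p+1)}\le\Gamma^{3p^2}$. □

We now fix the parameters of the analysis at level $i$ as

$$\omega_i=(16\kappa_{\rm r}N_i)^{-32},\qquad\Gamma_i=\omega_i^{-6p},\qquad a_i=N_i\log(1/\omega_i),\qquad\nu_i=\big(\tfrac16M\beta^3+1\big)8^{-i}.$$

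The sequence $a_i$ is increasing, $a_i\ge N_i$ and $a_i=O(i\log i)$. The quantity $\Gamma_i^{4p^2}$ grows polynomially in $i$, whereas $8^id_i=2^{\sqrt i}$. There is therefore an integer $i_*\ge1$, depending only on $n$, $\kappa$, $L$ and $M$, such that

$$\Gamma_i^{4p^2}\nu_i\le\theta d_i,\qquad\beta^2(2+2^iL)\le3\cdot10^{i+1},\qquad a_{i+1}\le\tfrac98a_i\qquad\text{for all }i\ge i_*.\tag{5.8}$$

In the next two lemmas we consider a stage with the following properties.

> **(S)** Its level satisfies $i\ge i_*$ and $\epsilon_f\le8^{-i}$. Its iterate $x$ satisfies $\phi(x,r_i)>2d_i$. All its iterations are $\omega_i$-regular.

Jumps are defined with $\Gamma=\Gamma_i$. We drop the subscripts of quantities that are constant in the stage. By (2.1) and Lemma 4.1, $|\tilde f-T_x|\le\nu\le\theta\delta$ on the trust region and on every interpolation set of the stage.

**Lemma 5.6** *Suppose that a stage satisfies (S) and contains iterations $b-p,\dots,b$, and that none of $b-p+1,\dots,b$ is a jump. Then every iteration $k\ge b$ of the stage is accurate and is not a jump.*

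**Proof.** Let $k\ge b$ belong to the stage, and suppose that none of $k-p+1,\dots,k-1$ is a jump. Lemma 5.5, applied to $T_x-m_k$, gives

$$|T_x-m_k|_{k-1}\le\Gamma^{3p^2}\nu\le\theta\delta.\tag{5.9}$$

If $k$ is not a jump either, (2.2) and (5.8) give $|T_x-m_k|_k\le2\Gamma^{3p^2+2}\nu\le\theta\delta$, so $k$ is accurate. This settles the case $k=b$.

Now let $k>b$ and assume the conclusion for $b,\dots,k-1$. It suffices to show that $k$ is not a jump. By (5.9) and the accuracy of iteration $k-1$, we have $|m_k-m_{k-1}|_{k-1}\le2\theta\delta$. Lemma 5.2 at iteration $k-1$ then gives

$$\pi_k\le\pi_{k-1}+\delta,\qquad|s^T(H_k-H_{k-1})s|\le8\theta R_{k-1}\|s\|_{k-1}^2.$$

Also $h_k\le h_{k-1}$ by (5.5). Hence $R_k\le3R_{k-1}$. The first numerator below is nonnegative by (4.2), and so

$$\|s\|_k^2=\frac{s^TH_ks+2R_k\|s\|^2/\Delta^2}{R_k}+\frac{\|s\|^2}{\Delta^2}\ge\frac{s^TH_ks}{3R_{k-1}}+\frac{\|s\|^2}{\Delta^2}\ge\frac{1-8\theta}{3}\|s\|_{k-1}^2.$$

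Thus $\mathcal E_k\subset2\mathcal E_{k-1}$, and $k$ is not a jump. □

The next lemma is the self-correction property. Away from criticality, a regular stage either reduces the objective or greatly increases the volume.

**Lemma 5.7** *If a stage satisfying (S) starts at iteration $k_0$ and contains no success, then*

$$\log V_{k_0+N_i}\ge\log V_{k_0}+a_i.$$

**Proof.** Set $J=i+1$, so that $N=3pJ$. For $j=0,\dots,J-1$, let $\mathcal I_j$ consist of the $p$ iterations $k_0+2pj+1,\dots,k_0+2pj+p$. We claim that each $\mathcal I_j$ contains a jump.

Suppose that one does not, and let $b\le k_0+2pJ-p$ be its last element. By Lemma 5.6, all iterations $k\ge b$ of the stage are accurate. By (5.5), $h_k$ is then nonincreasing. Moreover $h_{k+p}\le h_k/10$, since all points other than $x$ are replaced within $p$ iterations.

A step of length $\Delta$ along $-\nabla f(x)$ shows that $\|\nabla f(x)\|\Delta\le\phi+\frac12L\Delta^2$. Since $2\nu\le\delta<\phi$ and $\Delta^2/\delta\le2^i$, we obtain

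$$h_b\le\beta\|\nabla f(x)\|\Delta+\tfrac12L\beta^2\Delta^2+2\nu\le\beta^2(\phi+L\Delta^2)+\phi\le\beta^2(2+2^iL)\phi.$$

Hence $h_{b+pJ}\le3\phi$ by (5.8). Iteration $b+pJ\le k_0+N-p$ belongs to the stage, and it is successful by Lemma 5.3. This contradiction proves the claim.

Choose a jump $k_j$ in each $\mathcal I_j$. Since $n<p$, the ranges $k_j,\dots,k_j+n$ are disjoint and lie in the stage. Apply Lemma 5.4(iii) to these ranges and Lemma 5.4(i) to the other iterations. This gives

$$V_{k_0+N}\ge\Gamma^J\omega^NV_{k_0}=\omega^{-N}V_{k_0}.\qquad□$$

### 5.3 Convergence and complexity

Let $K_i$ be the first iteration $k$ whose level is at least $i$ and for which $\phi_k\le2\delta_k$. Reaching it takes $K_i+p+1$ evaluations. We bound $K_i$ by a drift argument in the spirit of Blanchet, Cartis, Menickelly and Scheinberg (2019), with the volume included in the potential.

**Theorem 5.8** *Suppose that $n\ge2$, that A1–A3 hold, and that Algorithm 1 is run with $\epsilon_f\le8^{-i_{\max}}$ (so that $\epsilon_f=0$ if $i_{\max}=\infty$). Then, for every integer $i$ with $i_*\le i\le i_{\max}$,*

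$$\mathbb E[K_i]\le5a_i\left(2\,\frac{f(x_0)-f_{\rm low}+2\epsilon_f}{d_i}+i\right)+4\log\frac{(2\beta)^n}{V_0}.$$

**Proof.** If finite, $K_i$ is the first iteration of a stage. Call a stage preceding it *coarse* if its level is below $i$, and *fine* otherwise. Set $S=(f(x_0)-f_{\rm low}+2\epsilon_f)/d_i$.

A success at a level not exceeding $i$ reduces $\tilde f(x_k)$ by at least $d_i$, so there are at most $S$ of them. Only these successes can decrease the minimum of $i$ and the current level, and each decreases it by at most one. Every unsuccessful coarse stage increases this minimum by one. There are thus at most $S+i$ unsuccessful coarse stages, and at most $2S+i$ coarse stages in all.

For a given stage, let $X$ be the change in $\log V_k$ over the stage, and let $D$ be the sum of $\max[0,\log(V_k/V_{k+1})]$ over its iterations. Then $X\ge-D$. Probabilities and expectations concerning a single stage will be conditional on the history at its start. If the stage has level $j$, Lemma 5.4(ii) and the definition of $\omega_j$ give

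$$\mathbb E[D]\le N_j(2\log\kappa_{\rm r}+2)\le a_j/16.$$

Consider a fine stage at level $j$, and let $\rho$ be the probability that it ends with a success. By (5.7), it contains an iteration that is not $\omega_j$-regular with probability at most $N_j\kappa_{\rm r}\sqrt{\omega_j}\le1/16$. If it contains no such iteration and no success, Lemma 5.7 gives $X\ge a_j$. Therefore

$$\mathbb E[X]\ge a_j\big(\tfrac{15}{16}-\rho\big)-\mathbb E[D]\ge a_j\big(\tfrac78-\rho\big).\tag{5.10}$$

At the start of a stage with level $j$ and first iteration $k$, define

$$\Psi=\sum_{t=i}^{j}a_t+2\log\frac{(2\beta)^n}{V_k}\ \ge0,$$

where the sum is zero if $j<i$. By (5.8) and (5.10), the expected change of $\Psi$ over a fine stage is at most

$$-\rho a_j+\tfrac98(1-\rho)a_j-2a_j\big(\tfrac78-\rho\big)\le-\tfrac58a_j\le-\tfrac12N_j.$$

Over a coarse stage it is at most $a_i+a_i/8\le2a_i$.

Sum these inequalities over those of the first $q$ stages that precede $K_i$, take expectations, use $\Psi\ge0$, and let $q\to\infty$. The expected number of iterations in fine stages is then at most

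$$4\log\frac{(2\beta)^n}{V_0}+4a_i(2S+i).$$

The coarse stages contain at most $a_i(2S+i)$ iterations, and the result follows. □

The initial geometry enters this bound only through the additive term involving $\log V_0$.

**Corollary 5.9** *Suppose that $n\ge2$, that A1 and A2 hold, that function values are exact, and that Algorithm 1 is run with $i_{\max}=\infty$.*

*(i) With probability one,*

$$\liminf_{k\to\infty}\ \max\big[\|\nabla f(x_k)\|,\,-\lambda_{\min}(\nabla^2f(x_k))\big]=0.$$

*(ii) For every $\alpha>0$ and $\epsilon_g,\epsilon_H\in(0,1)$, the expected number of evaluations until $\|\nabla f(x_k)\|\le\epsilon_g$ and $\lambda_{\min}(\nabla^2f(x_k))\ge-\epsilon_H$ is $O(\max[\epsilon_g^{-2},\epsilon_H^{-3}]^{1+\alpha})$.*

*(iii) For every $\alpha>0$ and $\epsilon\in(0,1)$, the expected number of evaluations until $x_k$ is within distance $\sqrt\epsilon$ of a point $z$ with $\|\nabla f(z)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2f(z))\ge-\sqrt\epsilon$ is $O(\epsilon^{-3/2-\alpha})$.*

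*The implied constants depend on $\alpha$, $n$, $\kappa$, $L$, $M$, $f(x_0)-f_{\rm low}$ and $V_0$.*

**Proof.** By Theorem 5.8, all $K_i$ with $i\ge i_*$ are almost surely finite, and $K_i\ge i$. By the monotonicity of $r_i$, $d_i$, $d_i/r_i$ and $d_i/r_i^2$, the conclusions of Lemma 2.1 hold at $x_{K_i}$ with $\Delta=r_i$ and $\delta=d_i$. Letting $i\to\infty$ proves (i).

For (ii), take the least $i\ge i_*$ with $4d_i/r_i\le\epsilon_g$, $4Ld_i\le\epsilon_g^2$ and $4d_i/r_i^2\le\epsilon_H$. Since $d_i=2^{-3i+o(i)}$, we have $8^i=O(\max[\epsilon_g^{-2},\epsilon_H^{-3}]^{1+\alpha/2})$. The bound of Theorem 5.8 is $O(8^i\,i\log(i+1))$, which gives (ii).

For (iii), use the second part of Lemma 2.1 in the same way. The least suitable $i$ has $8^i=O(\epsilon^{-3/2-\alpha/2})$. □

### 5.4 What Lagrange polynomials add

The constants obtained above are at least exponential in $n$. Selecting the discarded point as Scheinberg and Toint (2009) do, with cubic distance weights like those of Powell (2002), removes this defect. It also removes $h_k$ from the tolerance.

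---

**Algorithm 2: A method that monitors geometry but takes no geometry steps**

**Step 0: Initialization.** Constants $\kappa\in(0,\frac1{100}]$, $\Delta>0$ and $\delta>0$ are given, together with any poised set $\mathcal Y_0\ni x_0$. Set $k=0$.

**Step 1: Compute the trial point.** Perform Steps 1 and 2 of Algorithm 1 with $\Delta_k=\Delta$, $\delta_k=\delta$ and $h_k=0$.

**Step 2: Update the interpolation set.** Let $W_k(y)=\max[1,\|y-x_k\|/\Delta]^3$, and let $y\in\mathcal Y_k$ maximize $W_k(y)|\ell_y(y_{k+1})|$. If the maximum exceeds one, obtain $\mathcal Y_{k+1}$ by replacing $y$ with $y_{k+1}$. Otherwise set $\mathcal Y_{k+1}=\mathcal Y_k$.

**Step 3: Update the iterate.** Set $x_{k+1}=y_{k+1}$ if $\tilde f(y_{k+1})\le\tilde f(x_k)-\delta$, and $x_{k+1}=x_k$ otherwise. Increment $k$ and go to Step 1.

---

The sets $\mathcal Y_k$ remain poised, but need not contain $x_k$. By (5.1),

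$$m_k(x_k)-m_k(y_{k+1})\ge(1-9\kappa)\pi_k-9\kappa\delta,$$

so Algorithm 2 is $9\kappa\delta$-greedy.

Let $Z_k$ be the matrix whose rows contain the monomials of degree at most two in $(y-x_k)/\Delta$, for $y\in\mathcal Y_k$. Define

$$\Phi_k=\tfrac12(p+1)\log(p+1)+\sum_{y\in\mathcal Y_k}\log W_k(y)-\log|\det Z_k|.$$

The entries in the row of $y$ are bounded by $W_k(y)$ in absolute value, so $\Phi_k\ge0$ by Hadamard's inequality.

**Theorem 5.10** *Suppose that A1–A3 hold and that*

$$\delta\ge\kappa_\delta\big(\tfrac16M\Delta^3+\epsilon_f\big),\qquad\text{where }\kappa_\delta=12(p+1)\kappa_{\rm a}^2/\theta=O(n^4\kappa^{-3}).$$

*Let $K$ be the first iteration of Algorithm 2 with $\phi(x_k,\Delta)\le2\delta$. Then*

$$\mathbb E[K]\le5(p+2)\,\frac{f(x_0)-f_{\rm low}+2\epsilon_f}{\delta}+2\Phi_0.$$

**Proof.** There are at most $S=(f(x_0)-f_{\rm low}+2\epsilon_f)/\delta$ successes. An exchange in Step 2 decreases $\Phi_k$ by $\log(W_k(y)|\ell_y(y_{k+1})|)>0$, because $W_k(y_{k+1})=1$. Moving the iterate leaves $|\det Z_k|$ unchanged and multiplies each weight by at most eight. The total decrease due to exchanges is therefore at most $\Phi_0+(p+1)S\log8$.

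Let $k<K$, and suppose first that $W_k(y)|\ell_y|_k\le12\kappa_{\rm a}^2$ for all $y\in\mathcal Y_k$. By (2.1),

$$|T_{x_k}-m_k|_k\le\big(\tfrac16M\Delta^3+\epsilon_f\big)\sum_{y\in\mathcal Y_k}W_k(y)|\ell_y|_k\le\theta\delta,$$

and also $|\tilde f-T_{x_k}|\le\theta\delta$ on the trust region. The iteration is accurate, and hence successful by Lemma 5.3. This case occurs at most $S$ times.

Otherwise, some $y\in\mathcal Y_k$ has $W_k(y)|\ell_y|_k>12\kappa_{\rm a}^2$. By (5.2) with $t=1/(4\kappa_{\rm a}^2)$, we have $W_k(y)|\ell_y(y_{k+1})|\ge3$ with conditional probability at least $\frac12$. The exchange then decreases $\Phi_k$ by more than one. The expected number of these iterations is thus at most $2\Phi_0+2(p+1)S\log8$. Adding the two counts gives the result. □

With exact values, we may take $\delta=\frac16\kappa_\delta M\Delta^3$ and choose $\Delta$ from Lemma 2.1. Apart from the initial term $2\Phi_0$, this gives the bounds of Corollary 5.9(ii) and (iii) with $\alpha=0$ and with constants polynomial in $n$.

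With noisy values, take $\kappa=\frac1{100}$, $\Delta=(\epsilon_f/M)^{1/3}$ and $\delta=2\kappa_\delta\epsilon_f$. Algorithm 2 is then $\tau$-greedy with $\tau=O(n^4\epsilon_f)$. In finite expected time it reaches a point where

$$\|\nabla f(x_k)\|=O\big(n^4M^{1/3}\epsilon_f^{2/3}+n^2\sqrt{L\epsilon_f}\big),\qquad\lambda_{\min}(\nabla^2f(x_k))\ge-O\big(n^4M^{2/3}\epsilon_f^{1/3}\big).$$

By Theorem 3.1, no guarantee that vanishes with $\epsilon_f$ is possible when $\tau\le\epsilon_f/4$. The tolerance needed by a greedy method is therefore the noise level, up to a factor $O(n^4)$.

## 6 Discussion

Under A1–A3, the need for geometry steps with fully determined quadratic models depends on the accuracy demanded of the subproblem solution. If every trial point must have a model value no larger than that of the iterate, failure is possible under any rule for managing the interpolation set. If the trial point is drawn from suitable near-minimizers of the model, then geometry steps, criticality tests and poisedness checks are all unnecessary for second-order convergence. So is any bound on the model Hessians.

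The mechanism differs from that of Scheinberg and Toint, in which the volume grows because the algorithm chooses which point to discard. In Algorithm 1 it grows because the model interpolates its data, which prevents the sampling ellipsoid from being much thinner than the interpolation set. Either the ellipsoids keep expanding, which cannot continue indefinitely inside the trust region, or they settle and the model becomes accurate on them.

The results have several limits.

- Algorithm 1 is not the method of Fasano, Morales and Nocedal. It randomizes the step, discards the oldest rather than the furthest point, uses a sufficient decrease test, and waits before reducing the radius. We prove nothing about the typical behaviour of their method.
- A1 is stronger than the Lipschitz continuity of the gradient that suffices for first-order theory.
- The exponent $3/2$ in Corollary 5.9(iii) is that of cubic regularization (Nesterov and Polyak, 2006). Our statement concerns a point near the iterate, however, and not the iterate itself.
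- Even for Algorithm 2, the dependence on $n$ is worse than that of finite-difference methods (Cartis, Gould and Toint, 2012), which may sample wherever they wish. We make no claim of practical efficiency.

It remains open whether discarding the oldest point can give bounds polynomial in $n$, and whether the term $h_k$ can be omitted from Algorithm 1.

**Acknowledgement of sources.** The use of a volume as a potential for self-correction comes from Scheinberg and Toint (2009), building on Powell's work on Lagrange polynomials. Sampling from an ellipsoid defined by a Hessian is familiar from bandit optimization (Abernethy, Hazan and Rakhlin, 2008), where the Hessian is that of a known barrier rather than of a possibly inaccurate interpolant.

## References

J. Abernethy, E. Hazan and A. Rakhlin. Competing in the dark: an efficient algorithm for bandit linear optimization. *Proceedings of the 21st Conference on Learning Theory*, 2008.

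A. S. Bandeira, K. Scheinberg and L. N. Vicente. Convergence of trust-region methods based on probabilistic models. *SIAM Journal on Optimization*, **24**(3), 1238–1264, 2014.

J. Blanchet, C. Cartis, M. Menickelly and K. Scheinberg. Convergence rate analysis of a stochastic trust-region method via supermartingales. *INFORMS Journal on Optimization*, **1**(2), 92–119, 2019.

Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, **7**, 345–356, 1973.

C. Cartis, N. I. M. Gould and Ph. L. Toint. On the oracle complexity of first-order and derivative-free algorithms for smooth nonconvex minimization. *SIAM Journal on Optimization*, **22**(1), 66–86, 2012.

C. Cartis, N. I. M. Gould and Ph. L. Toint. *Evaluation Complexity of Algorithms for Nonconvex Optimization*. SIAM, Philadelphia, 2022.

C. Cartis and L. Roberts. Randomized subspace derivative-free optimization with quadratic models and second-order convergence. arXiv:2412.14431, 2024.

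A. Chaudhry and K. Scheinberg. On complexity of model-based derivative-free methods. arXiv:2510.14935, 2025.

A. Chaudhry, K. Scheinberg and S. Sun. Powell-style model-based derivative-free optimization with complexity guarantees. arXiv:2609.09441, 2026.

A. R. Conn, K. Scheinberg and L. N. Vicente. Global convergence of general derivative-free trust-region algorithms to first- and second-order critical points. *SIAM Journal on Optimization*, **20**(1), 387–415, 2009*a*.

A. R. Conn, K. Scheinberg and L. N. Vicente. *Introduction to Derivative-Free Optimization*. SIAM, Philadelphia, 2009*b*.

G. Fasano, J. L. Morales and J. Nocedal. On the geometry phase in model-based algorithms for derivative-free optimization. *Optimization Methods and Software*, **24**(1), 145–154, 2009.

M. Marazzi and J. Nocedal. Wedge trust region methods for derivative free optimization. *Mathematical Programming*, **91**(2), 2002.

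M. Menickelly. Avoiding geometry improvement in derivative-free model-based methods via randomization. arXiv:2305.17336, 2023.

Yu. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Mathematical Programming*, **108**(1), 177–205, 2006.

M. J. D. Powell. UOBYQA: unconstrained optimization by quadratic approximation. *Mathematical Programming*, **92**(3), 555–582, 2002.

K. Scheinberg and Ph. L. Toint. Self-correcting geometry in model-based algorithms for derivative-free unconstrained optimization. Report 09/06, University of Namur, 2009. Published in *SIAM Journal on Optimization*, **20**(6), 3512–3532, 2010.
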